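# Exact minimax rates for regression with random design and correlated errors: the effect of spectral zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hölder function is observed at $n$ regular, jittered or uniformly distributed points. The errors form a stationary Gaussian sequence that is attached to the ordered points and is independent of them. We find the minimax rate of the integrated squared error, for every smoothness $\alpha>0$ and with no logarithmic gap, when the spectral density behaves like a power at the origin and at finitely many other zeros and is bounded above and below elsewhere. This covers stationary ARMA and fractional ARIMA errors. The rate is attained by an estimator that is given an envelope for the spectral density and an upper bound for $\alpha$, but not $\alpha$ itself. The three designs can have three different rates, the random designs being faster. For the errors $z_i+2z_{i-1}+z_{i-2}$, with $z_i$ Gaussian white noise, and for $\alpha=2$, the rate is $n^{-4/5}$ on the regular design and $n^{-1}$ on both random designs.

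*Key words and phrases.* Adaptive estimation, autocorrelation, jittered sampling, long memory, minimax rate, non-parametric regression.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from the pairs $(t_{(i)},y_i)$, where

$$y_i=f(t_{(i)})+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $t_{(1)}<\dots<t_{(n)}$ are the ordered design points, and $(e_i)$ is a centered stationary Gaussian sequence independent of the design. An estimator is judged by its integrated mean squared error

$$E\|\hat f-f\|^2=E\int_0^1\{\hat f(t)-f(t)\}^2\,dt .$$

Porto, Morettin, Percival and Aubin (2016) proved a risk bound for wavelet shrinkage applied to such data with the design treated as equispaced. For uniform or jittered points, summable covariances and Hölder smoothness $\alpha$, their theorem gives the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ if $\alpha\ge1/2$ and a slower rate otherwise. Among the questions they leave open are long-range and alternating dependence, and whether the rates can be improved. The closest later result we know is that of Caron Parte, Dedecker and Michel (2026). In the empirical norm of an arbitrary design, they obtain $n^{-2\alpha/(2\alpha+1)}$ under short memory, and $n^{-2\alpha\gamma/(2\alpha+\gamma)}$ when the covariances are $O(k^{-\gamma})$ with $\gamma<1$. None of these bounds is faster than the rate for the regular design.

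In this paper we determine the minimax rate in (1.1) for spectral densities with power-type behavior, as specified in (2.1) and (2.2). It is not always the rate for the regular design. Even for finite moving averages it can be smaller by a power of $n$, and it can be the parametric rate $1/n$ over a whole Hölder class.

The reason is easiest to see for jittered points, where $f(t_i)\approx f(i/n)+f'(i/n)(t_i-i/n)$. If the design is treated as equispaced, the second term is an error. But it is the derivative of $f$ multiplied by an *observed* white sequence, so it carries information about $f'$ to every frequency. Near a zero of the spectral density this information can be read with very little noise. We estimate the local increments of $f$ in this way, with errors that are nearly martingale differences, and we use ordinary smoothing only to fix the level. The matching lower bound uses small perturbations of $f$ that cancel the signal near all the zeros at once.

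Several ingredients come from elsewhere. That random sampling spreads a signal over all frequencies is classical (Shapiro and Silverman, 1960; Dippé and Wold, 1985), and known random modulation underlies the demodulator of Tropp et al. (2010). Estimating a derivative by correlating responses with random perturbations is familiar in stochastic optimization (Polyak and Tsybakov, 1990; Spall, 1992). Our selection rule is of the type of Goldenshluger and Lepski (2011), and the lower bound uses the van Trees inequality (Gill and Levit, 1995).

Section 2 gives the assumptions and reviews known rates. Section 3 contains the estimator, the main theorem and its corollaries, which Section 4 applies to ARMA errors. A discussion follows in Section 5, and the proofs are collected in Section 6.

## 2 Assumptions and earlier results

### 2.1 Designs, functions and errors

We consider three designs:

1. regular: $t_i=i/n$;
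2. jittered: the $t_i$ are independent, and $t_i$ is uniform on $((i-1)/n,i/n)$;
3. uniform: the $t_i$ are independent and uniform on $[0,1]$.

Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$, and let $[f]_\alpha$ be the Hölder seminorm of $f^{(\lfloor\alpha\rfloor)}$ with exponent $\alpha-\lfloor\alpha\rfloor$. As in Porto et al. (2016), $\Lambda^\alpha(M)$ consists of the $f$ with $[f]_\alpha\le M$ and, if $\alpha>1$, $|f'|\le M$.

Write $\operatorname{Cov}(e_j,e_k)=\int_{-\pi}^{\pi}e^{\mathrm i(j-k)\lambda}g(\lambda)\,d\lambda$. Let $A>0$, $\gamma>0$ and $b\ge0$. The upper bound assumes that, for some $\omega\in(0,\pi]$,

$$g(\lambda)\le A\,|\lambda|^{\gamma-1}\,\big||\lambda|-\omega\big|^{2b}. \tag{2.1}$$

The lower bound assumes that, for some finite nonempty $\Omega\subset(0,\pi]$,

$$g(\lambda)\ge A^{-1}|\lambda|^{\gamma-1}\operatorname{dist}(|\lambda|,\Omega)^{2b}. \tag{2.2}$$

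The cases $\gamma<1$, $\gamma=1$ and $\gamma>1$ correspond to long memory, short memory and antipersistence. When both conditions hold, $2b$ is the order of the deepest zero of $g$ away from the origin.

### 2.2 Regular design with correlated errors

Here the usual rate is $n^{-2\alpha\gamma/(2\alpha+\gamma)}$, which involves $g$ only through its behavior at the origin. For short and long memory see Hall and Hart (1990), Wang (1996) and Johnstone and Silverman (1997). Upper bounds under antipersistence are given by Beran and Feng (2002) and Caron, Dedecker and Michel (2021). We include this design for comparison.

### 2.3 Random design with correlated errors

Porto et al. (2016) extend work of Cai and Brown (1999) on independent errors. For fixed $\alpha<1/2$, the rate they state is $(\log n/n)^{\alpha/(1+\alpha)}$. Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) attach the errors to the points *before* ordering. Neighboring points then typically carry errors that are far apart in the error sequence, so their minimax results do not apply to (1.1).

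## 3 Minimax estimation for random design with correlated errors

### 3.1 The exponents

Put $\beta=\max(2\alpha-1,1)$ for the uniform design and $\beta=\max(2\alpha-1,2)$ for the jittered design. Define

$$\theta=\frac{2\alpha(2b-1)_+}{(2b-1)_++\beta},\qquad x_0=\frac{2\alpha}{2\alpha+\gamma},\qquad x_1=\frac{\theta}{\gamma+1},\qquad x_2=\frac{2\alpha(\theta+1)}{2\alpha(\gamma+1)+\gamma+2},$$

and

$$x=x(\alpha)=\begin{cases}x_0&\text{(regular)},\\ \max\{x_0,\min(1,x_1,x_2)\}&\text{(jittered)},\\ \max\{x_0,\min(1,x_1)\}&\text{(uniform)}.\end{cases} \tag{3.1}$$

The rate will be $n^{-\gamma x}$.

### 3.2 The estimator

Rescale by $s_i=nt_{(i)}$ and $F(s)=f(s/n)$. Fix an integer $r\ge2$, and let $\mathcal P$ be the complex polynomials of degree less than $r$. Fix a $C^\infty$ function $0\le\phi\le1$ that equals $1$ on $[1/3,2/3]$ and vanishes outside $[1/4,3/4]$.

There is one candidate $\hat f_L$ for each power of two $L\ge8$ such that $\ell=n/L$ lies in $[\log^2n,\,n^{x(r)}]$. Let $\alpha_L$ solve $n^{x(\alpha_L)}=\ell$; it exists and is unique by Lemma 1.

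**The smoother.** Divide $[0,n]$ into $L$ cells of length $\ell$. Cut each cell into $2r+1$ equal intervals and keep the $r$ even-numbered ones. In each of these, average the first $\ell'$ observations with weights proportional to $\phi(j/\ell')$, where $\ell'$ is the integer part of $\ell/(4r+2)$. On each cell, $\mathcal Sy$ is the element of $\mathcal P$ whose values at the design points have the same $r$ averages as $y$.

If some kept interval has fewer than $\ell'$ points, set $\hat f_L\equiv y_1$. Otherwise set

$$\hat f_L(s/n)=\tilde F(s)+\mathcal S(y-\tilde F)(s). \tag{3.2}$$

If $x(\alpha_L)=x_0(\alpha_L)$, we take $\tilde F=0$ and call the candidate *plain*. Otherwise we call it *two-step* and construct $\tilde F$ as follows.

**Windows.** With $\beta$ and $\theta$ evaluated at $\alpha_L$, put

$$m=\big\lceil n^{2\alpha_L/(2b-1+\beta)}\big\rceil,\qquad \epsilon=\ell^{\gamma+1}n^{-\theta},\qquad D=\lceil\log^2n\rceil,$$

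$$w_j=\phi\Big(\frac jm\Big)e^{\mathrm ij\omega}-\phi\Big(\frac{j+1}m\Big)e^{\mathrm i(j+1)\omega},\qquad W=\sum_j|w_j|^2\asymp m.$$

Locations $a$ are integers for the jittered design and real numbers for the uniform design. Let $(s_{a,j},y_{a,j})$ be the $j$th observation to the right of $a$, and put

$$Y_a(y)=\sum_jw_jy_{a,j},\qquad Y_a(G)=\sum_jw_jG(s_{a,j}),\qquad Z_a=\sum_jw_j\zeta_{a,j}.$$

All three are set to zero if the window is *incomplete*, meaning that $(a,a+2m]$ has fewer than $m$ points. The scores are

$$\zeta_{a,j}=\begin{cases}2s_{a,j}-s_{a,j-1}-s_{a,j+1}&\text{(uniform)},\\[2pt] \epsilon^{-1}\Big\{\psi\Big(\dfrac{a+j-s_{a,j}}\epsilon\Big)-\psi\Big(\dfrac{s_{a,j}-a-j+1}\epsilon\Big)\Big\}&\text{(jittered)}.\end{cases}$$

Here $\psi$ is a fixed bounded real function, zero outside $[0,1]$, with $\int\psi P=P(0)$ for all $P\in\mathcal P$.

**Pilot.** Let $|P|_a$ be the Euclidean norm of the nonconstant coefficients of $u\mapsto P(a+mu)$. For $2mD\le a\le n-2m$, let $\hat P_a\in\mathcal P$ minimize

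$$Q_a(P)=\sum_{d=1}^Dd^{-2r-2}|Y_{a-2md}(y-P)|^2+n^{-2r}|P|_a^2 .$$

It is linear in $y$ and unique up to a constant. The constant is immaterial because $\sum_j w_j=0$.

**Increments.** Let $S_j$ be a sum of $j$ independent standard exponential variables, and put

$$HG(a)=\frac1W\sum_j|w_j|^2\times\begin{cases}EG(a+S_{j+1})&\text{(uniform)},\\ G(a+j-1)&\text{(jittered)}.\end{cases}$$

Let $\dot HG$ be the derivative (uniform) or the forward difference (jittered) of $HG$. Define

$$T_a=\frac{\overline{Z_a}\,Y_a(y-\hat P_a)}W+(\dot H\hat P_a)(a),\qquad \hat H(a)=\operatorname{Re}\int_{[2mD,\,a)}T_u\,du. \tag{3.3}$$

For the jittered design, integrals over locations are sums. Call the multiples of $m$ in $[2mD,n-2m]$ *nodes*. Then $\tilde F(s)=P(s)$, where $P\in\mathcal P$ solves $HP=\hat H$ at the $r$ nodes nearest to $s$.

**Selection.** Put $\varrho_L=K(L/n)^{\gamma/2}$. The estimator is $\hat f=\hat f_{\hat L}$, where $\hat L$ minimizes

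$$\max_{L'\ge L}\big(\|\hat f_L-\hat f_{L'}\|-2\varrho_{L'}\big)_++2\varrho_L. \tag{3.4}$$

### 3.3 Main result

**Theorem 1.** *Assume model (1.1) with the regular, jittered or uniform design, and let $x(\alpha)$ be given by (3.1).*

*(i) Suppose that (2.1) holds. There is a constant $K$, depending only on $r,A,\gamma,b,\omega$, such that for every $\alpha\in(0,r]$ and $M>0$,*

$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|^2=O\big(n^{-\gamma x(\alpha)}\big).$$

*The estimator depends on neither $\alpha$ nor $M$.*

*(ii) Suppose that (2.2) holds. For every $\alpha>0$ and $M>0$ there is $c>0$ such that, for large $n$,*

$$\inf_{\tilde f}\sup_{f\in\Lambda^\alpha(M)}E\|\tilde f-f\|^2\ge c\,n^{-\gamma x(\alpha)}.$$

*The infimum is over all estimators, including those that know $\alpha$, $M$ and $g$.*

**Corollary 1 (Summable covariances).** *Suppose that $\sum_k|\operatorname{Cov}(e_0,e_k)|$ is at most a known constant. Then, for each of the three designs, one estimator has risk $O(n^{-2\alpha/(2\alpha+1)})$ over $\Lambda^\alpha(M)$ for all $\alpha\in(0,r]$ and $M>0$.*

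Compared with Corollary 1 of Porto et al. (2016), this removes the logarithm and the loss in the exponent for $\alpha<1/2$. It is the $L_2[0,1]$ counterpart of the empirical-norm bound of Caron Parte et al. (2026). The next two corollaries go beyond both papers.

**Corollary 2 (Comparison of designs).** *Suppose that (2.1) and (2.2) hold with the same $\gamma$ and $b$. The minimax rate for the uniform design is at least as fast as for the jittered design, which is at least as fast as for the regular design. Moreover:*

1. *the three rates agree if $\alpha\le1/2$ or $b\le1+\gamma/2$;*
2. *the uniform design is strictly faster than the regular design if and only if $(2b-1)_+(2\alpha-1)>(\gamma+1)\max(2\alpha-1,1)$;*
3. *both random designs are strictly faster than the regular design if $\alpha\ge3/2$ and $b>1+\gamma/2$.*

**Corollary 3 (Parametric rate).** *Suppose in addition that $\gamma=1$ and $\alpha\ge3/2$. For either random design, the minimax risk over $\Lambda^\alpha(M)$ is of order $1/n$ if and only if $(\alpha-1)(2b-3)\ge1$.*

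The rate $n^{-2\alpha/(2\alpha+1)}$ is thus the worst case over short-memory errors, but for a given short-memory error law it can be too slow by a power of $n$.

## 4 Application to ARMA errors

Let $\mathsf B$ be the backshift operator, and let $(e_i)$ be a stationary Gaussian ARMA or fractional ARIMA process. After cancelling common factors and absorbing any roots at $1$ into the differencing order $d<1/2$, both (2.1) and (2.2) hold with $\gamma=1-2d$. The number $b$ is the largest multiplicity of a remaining moving-average root on the unit circle, or zero if there is none. Theorem 1 therefore gives the minimax rate for every such process.

Take for instance binomially smoothed white noise, $e=(1+\mathsf B)^bz$. It has finitely many nonzero covariances, $\gamma=1$ and $\omega=\pi$. The minimax risk is of order $n^{-x}$, with $x$ as follows.

| $b$ | $\alpha$ | Regular | Jittered | Uniform |
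|---|---|---|---|---|
| 1 | 2 | 4/5 | 4/5 | 4/5 |
| 2 | 1 | 2/3 | 2/3 | 3/4 |
| 3 | 1 | 2/3 | 34/49 | 5/6 |
| 2 | 3/2 | 3/4 | 9/10 | 9/10 |
| 2 | 2 | 4/5 | 1 | 1 |

## 5 Summary and discussion

Under (2.1) and (2.2), the minimax rate for a random design is governed by the behavior of the spectrum at the origin and by its deepest other zero. Jittering can be less effective than uniform sampling because $f$ can be adapted to the underlying grid. It can oscillate in resonance with the zero, which changes $\beta$. It can also be a staircase that is flat on most of each jitter interval, which produces $x_2$.

Our estimator needs the envelope (2.1), and we do not treat adaptation to an unknown spectrum. Nor do we treat errors whose conditional covariance depends on the design, as in Proposition 1 of Porto et al. (2016). The results concern rates, and no attempt has been made to calibrate $K$ for finite samples.

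## 6 Proofs

Throughout, $n$ is large and $q$ is a fixed integer greater than $b+\gamma+1$. In the results used for the upper bound, $c$ and $C$ depend only on $r,A,\gamma,b,\omega$ and the moment order $p\ge2$. In those used for the lower bound they may depend on all fixed parameters. We write

$$z=e^{\mathrm i\lambda},\qquad \hat v(\lambda)=\sum_jv_jz^j,\qquad \Delta v_j=v_j-v_{j-1},\qquad \eta(G)=\sup_{|s-s'|\le1}|G(s)-G(s')|.$$

The Euclidean norm is $|v|$, and $\|X\|_p=(E|X|^p)^{1/p}$.

For martingale differences $d_j$ we use the inequality of Burkholder (1973),

$$E\max_k\Big|\sum_{j\le k}d_j\Big|^p\le C\,E\Big\{\sum_jE\big(|d_j|^2\mid\mathcal F_{j-1}\big)\Big\}^{p/2}+C\sum_jE|d_j|^p, \tag{6.1}$$

and its consequence $\|\sum d_j\|_p^2\le C\sum\|d_j\|_p^2$.

We extend $F$ to $\mathbb R$ by its Taylor polynomials of degree $\lfloor\alpha\rfloor$ at $0$ and $n$, so that $[F]_\alpha\le Mn^{-\alpha}$. Its Taylor polynomial at $a$ is $P_a$.

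In the *line model*, the jittered design is continued to all unit intervals, and the uniform design is replaced by a Poisson process of rate one. Its points are indexed so that $s_0\le0<s_1$, and we put

$$\langle\xi,G\rangle=\sum_j\xi_j\{G(s_j)-G(s_{j-1})\}.$$

We first prove seven lemmas. Two more, needed only for the lower bound, appear in Section 6.2. Let $\iota=1$ for the jittered design and $\iota=0$ otherwise, and define

$$B_L(\alpha)=\begin{cases}(\ell/n)^{2\alpha}&\text{(plain)},\\ \ell\epsilon^{-1}n^{-2\alpha}m^{\beta(\alpha)}+\iota\ell^2(\epsilon/n)^{2\alpha}&\text{(two-step)}.\end{cases}$$

**Lemma 1.** *(a) We have $x_1>x_0$ if and only if $(2b-1)_+(2\alpha-1)>(\gamma+1)\beta$, and this requires $\alpha>1/2$ and $b>1+\gamma/2$. The function $x$ is nondecreasing and Lipschitz on $(0,r]$, tends to $0$ at $0$, and is strictly increasing while below $1$.*

*(b) Every two-step candidate satisfies*

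$$n^c\le m\le n^{x_0(\alpha_L)-c}\le\ell n^{-c},\qquad 1/\ell\le\epsilon\le1,\qquad \ell\epsilon^{-1}m^{1-2b}\le\ell^{-\gamma},$$

*and $\epsilon=1$ for the uniform design.*

*(c) For $\alpha_L\le\alpha\le r$, we have $B_L(\alpha)\le C\ell^{-\gamma}n^{-c(\alpha-\alpha_L)}$.*

**Proof.** (a) The equivalence is a rearrangement, and the two requirements follow from $\beta\ge2\alpha-1$. Hence $x=x_0$ unless $b>1+\gamma/2$. In that case $\theta$ is strictly increasing and Lipschitz, and so are $x_0,x_1,x_2$.

(b) Work at $\alpha=\alpha_L$, which lies in $(1/2,r]$. The bounds on $m$ follow from $2b-1+\beta\ge2\alpha+2b-2$ and $2b-2>\gamma$. Also $m^{1-2b}\le n^{-\theta}$, which gives the last inequality. The relation $x\le x_1$ says that $\epsilon\le1$, with equality for the uniform design. For the jittered design, $x\le x_2$ says that $(\epsilon/n)^{2\alpha}\le\ell^{-\gamma-2}$, with equality if $\epsilon<1$. In that case $\ell\epsilon=(n/\epsilon)^{2\alpha}n^{-\theta}\ge1$.

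(c) At $\alpha=\alpha_L$, use the relations just given and $n^{-2\alpha}m^\beta\le Cn^{-\theta}$. For plain candidates, use the definition of $x_0$. For larger $\alpha$, use $\beta(\alpha)-\beta(\alpha_L)\le2(\alpha-\alpha_L)$ and the fact that $m$, or $\ell$ in the plain case, is at most $n^{x_0(r)}$. □

**Lemma 2.** *Let $X\ge0$ be a function of the rescaled design points in an interval of length $n/2$ inside $[0,n]$. Its mean under the uniform design is at most an absolute constant times its mean under the Poisson process.*

**Proof.** Given that the interval contains $k$ points, the two laws agree. The ratio of the probabilities of $k$ is $\Pr\{\mathrm{Poi}(n/2)=n-k\}/\Pr\{\mathrm{Poi}(n)=n\}$, which is bounded by Stirling's formula. □

**Lemma 3.** *Let $\chi$ be $\phi$ or a fixed monomial, and let $R\ge2$ be a fixed integer. Let $G$ be continuous, and constant on each side of $[-C_0m,C_0m]$ for a fixed $C_0$. In the line model put $X=\langle(\chi(j/m)z^j)_j,G\rangle$, with $0<|\lambda|\le\pi$.*

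*(a) For the Poisson design, $\lambda^2\|X\|_p\le C\sqrt m\,\eta(G)$.*

*(b) For the jittered design,*

$$\|X-EX\|_p^2\le C\sum_j\|G(s_j)-EG(s_j)\|_p^2,\qquad |\lambda|^R|EX|\le Cm\max_{0\le k\le R}m^{k-R}\sup_j|\Delta^{k+1}EG(s_j)|.$$

*(c) For both designs, if $G$ vanishes outside $[-C_0m,C_0m]$ and $R\ge\alpha$, then $|\lambda|^R\|X\|_p\le C[G]_\alpha m^{\beta/2}$.*

**Proof.** (a) By splitting $G$ at $0$ and reflecting, it suffices to treat $G$ constant on $(-\infty,0]$, with $s_0$ replaced by $0$. Of the weights $a_j=\chi(j/m)$ we use only that $|a_j|+m|a_{j+1}-a_j|\le C(1+j/m)^C$.

Let $\mathcal QG(s)=EG(s+S_1)$, let $V=\mathcal QG-G$, and put

$$\Psi(s)=V(s)+z\int_0^\infty e^{-(1-z)u}V(s+u)\,du .$$

By Fubini's theorem the integral equals $\mathcal Q\Psi(s)$, so $\Psi-z\mathcal Q\Psi=V$. Since $|V|\le2\eta(G)$, we have $|\Psi|\le C\eta(G)/\lambda^2$. Also $\Psi=0$ beyond $C_0m$. Now

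$$G(s_j)-G(s_{j-1})=d_j+\Psi(s_{j-1})-z\Psi(s_j),$$

where $d_j=(G+z\Psi)(s_j)-\mathcal Q(G+z\Psi)(s_{j-1})$ are martingale differences with

$$|d_j|\le C\eta(G)\lambda^{-2}(1+s_j-s_{j-1})\,1\{s_{j-1}\le C_0m\}.$$

Hence

$$X=\sum_{j\ge1}a_jz^jd_j+a_1z\Psi(0)+\sum_{j\ge1}(a_{j+1}-a_j)z^{j+1}\Psi(s_j).$$

We have $\Pr(s_j\le C_0m)\le e^{-cj}$ for $j\ge2C_0m$. So the first sum has $L_p$ norm at most $C\sqrt m\,\eta(G)/\lambda^2$, and the rest has norm at most $C\eta(G)/\lambda^2$.

(b) The variable $X-EX$ is a sum of the independent variables $G(s_j)-EG(s_j)$ with bounded coefficients. Summing by parts $R$ times gives $|1-z|^R|EX|\le\sum_j|\Delta^R\{a_j\Delta EG(s_j)\}|$. The Leibniz rule now gives the bound.

(c) Take $[G]_\alpha=1$. Taylor's formula gives $\eta(G)\le Cm^{(\alpha-1)_+}$, and the unit-step differences of $G$ of order $k$ are at most $Cm^{(\alpha-k)_+}$. The bound in (a) and the fluctuation in (b) are therefore $O(m^{\max(1/2,\,\alpha-1/2)})$, and the bound for the mean in (b) is $O(m)$. □

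Multiply $F-P_a$, or $P-P(a)$, by a smooth cutoff that equals $1$ on $[a,a+2m]$ and vanishes outside $[a-m,a+3m]$. Part (c) at $\lambda=\omega$, with exponents $\alpha$ and $2$ respectively, gives

$$\|Y_a(F-P_a)\|_p\le CMn^{-\alpha}m^{\beta/2},\qquad \|Y_a(P)\|_p\le Cm^{-1/2}|P|_a\quad(P\in\mathcal P). \tag{6.2}$$

The next lemma shows that these orders are attained. Its second part, which serves the lower bound, needs some notation. Let $\Omega_\pm\subset(-\pi,\pi]$ represent $\Omega\cup(-\Omega)$ modulo $2\pi$. Let $\mathcal X$ be the space of sequences

$$\xi_j=\sum_{\nu\in\Omega_\pm}p_\nu(j/m)e^{\mathrm ij\nu},$$

where the $p_\nu$ are polynomials of degree less than $q$. It has dimension $N=q|\Omega_\pm|$, and $|\xi|$ denotes the Euclidean norm of the coefficients. Let $\mathcal M$ be the finite family

$$\mu(s)=|\nu|^{-\alpha}\phi(s/m)(s/m)^he^{-\mathrm i\nu s},\qquad \nu\in\Omega_\pm\cup\{1/m\},\quad 0\le h<q.$$

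These functions satisfy $|\mu^{(k)}|\le C|\nu|^{k-\alpha}$, and hence $[\mu]_\alpha\le C$.

**Lemma 4.** *In the line model, for large $m$, each of the following events has probability at least $c$:*

*(a) $\max_{0\le k<r-1}|Y_{2mk}(P)|\ge cm^{-1/2}|P|_0$ for all $P\in\mathcal P$;*

*(b) $\max_{0\le k<N,\ \mu\in\mathcal M}|\langle\xi,\mu(\cdot-km)\rangle|\ge cm^{\beta/2}|\xi|$ for all $\xi\in\mathcal X$.*

**Proof.** Among the points with $j\ge2$, those of one parity are independent given all the others. Therefore

$$E\Big|\sum_jc_jG(s_j)\Big|^2\ge\frac12\sum_{0.4m\le j\le0.6m}|c_j|^2\,E\operatorname{Var}\{G(s_j)\mid s_{j-1},s_{j+1}\}. \tag{6.3}$$

For these $j$, with probability at least $c$, the conditional law of $s_j$ is uniform on an interval of length between $1$ and $2$ lying within $m^{2/3}$ of $j$.

For (a), let $|P|_0=1$, $c_j=w_j$, and let $G$ be the cut-off version of $P$ used in (6.2). On the event just described, the conditional variance is at least $c|P'(j)|^2-o(m^{-2})$. So the right side of (6.3) is at least $c/m$.

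For (b), let $|\xi|=1$. Then $\langle\xi,\mu\rangle=\sum_jc_j\mu(s_j)$, where for $0\le j\le m$

$$c_j=\xi_j-\xi_{j+1}=\sum_\nu(1-e^{\mathrm i\nu})p_\nu(j/m)e^{\mathrm ij\nu}+O(1/m).$$

Products of terms with distinct frequencies sum to $O(1)$, so $\sum_{0.4m\le j\le0.6m}|c_j|^2\ge cm$. For $h=0$, (6.3) then gives $E|\langle\xi,\mu\rangle|^2\ge cm|\nu|^{2-2\alpha}$. The best choice of $\nu$ makes this at least $c\max(m,m^{2\alpha-1})$.

For the jittered design and $\nu\in\Omega_\pm$ we also have

$$E\langle\xi,\mu\rangle=m|\nu|^{-\alpha}(1-e^{\mathrm i\nu})\int_0^1e^{\mathrm i\nu u}du\int\phi(u)u^hp_\nu(u)\,du+O(1).$$

The Gram matrix of the monomials with weight $\phi$ is nonsingular, so this has modulus at least $cm$ for some $(\nu,h)$. Thus, for both designs, some $\mu$ gives a second moment of at least $cm^\beta$.

Normalize the functionals in (a) by $m^{1/2}$ and those in (b) by $m^{-\beta/2}$. Their fourth moments are bounded, by Lemma 3. By the Paley–Zygmund inequality, for each unit vector, with probability at least $c$ some functional with $k=0$ has modulus at least $c$ at that vector. Discarding events of small probability, we may also require that these functionals have norm at most $C$, that the interval involved has at most $4m$ points, and in (a) that the window is complete.

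Now take the intervals $k=0,1,\dots$ in turn. Each is independent of the earlier ones. On the earlier successes, moving to it shifts the variable of $P$, or the index of $\xi$, by at most $Cm$. This shift is an automorphism that is bounded together with its inverse.

At each step, choose a unit vector annihilated by the functionals already selected. With conditional probability at least $c$ we obtain a new functional, of norm at most $C$, at distance at least $c$ from their span. The spaces have dimension $r-1$ (modulo constants) and $N$. After that many steps we have a bounded square matrix with determinant bounded away from zero, which proves the lemma. □

For the next two lemmas we replace the noise by a finitely dependent one. The statistic $Y_a(e)=\sum_j\phi(j/m)e^{\mathrm ij\omega}\Delta e_{a,j}$ involves only $\Delta e$. By (2.1), the spectral density of $\Delta e$ is at most

$$g^*(\lambda)=C\{m^{-2b}+m^{2q-2b}|\Pi_\omega(z)|^{2q}\}, \tag{6.4}$$

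where $\Pi_\omega$ is the monic polynomial whose zeros are $e^{\pm\mathrm i\omega}$, each simple. This is the spectral density of a white noise plus an independent moving average of order at most $2q$.

The *marked model* is the line model with $\Delta e$ replaced by such a Gaussian process, whose innovations are attached to the design points as independent marks. Since $\phi$ vanishes near $0$, the statistic $Y_a(y)$ then depends only on the marked points in $(a,a+2m]$. With distances taken modulo $2\pi$,

$$\Big|\sum_j\phi(j/m)e^{\mathrm ij(\omega+\lambda)}\Big|\le Cm(1+m|\omega+\lambda|)^{-q-1}.$$

Integrating its square against $g^*$ gives

$$\|Y_a(e)\|_p\le Cm^{1/2-b}. \tag{6.5}$$

Put

$$\tau^2=m^{1-2b}+M^2n^{-2\alpha}m^{\beta(\alpha)},\qquad \rho^2=\ell^{-\gamma}+M^2B_L(\alpha).$$

In Lemmas 5–7, $f\in\Lambda^\alpha(M)$ and $\alpha\le r$.

**Lemma 5.** *In the marked model, $\big\||\hat P_a-P_a|_a\big\|_p\le C\sqrt m\,\tau$.*

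**Proof.** Taylor's formula gives $|P_{a-2md}-P_a|_{a-2md}\le CM(md/n)^\alpha$. Together with (6.2) and (6.5), this yields $\|Y_{a-2md}(y-P_a)\|_p\le Cd^r\tau$. Also $|P_a|_a\le CM$. Hence $\|Q_a(P_a)^{1/2}\|_{2p}\le C\tau$.

Let $P=\hat P_a-P_a$. By Pythagoras' theorem,

$$\sum_{d=1}^Dd^{-2r-2}|Y_{a-2md}(P)|^2+n^{-2r}|P|_a^2\le Q_a(P_a).$$

Arrange the $D$ windows in groups of $r-1$, going left from $a$. Let $d_*$ be the first group for which the translate of the event in Lemma 4(a) occurs. The groups are independent, so $d_*$ has a geometric tail. Since $|P|_a\le Cd^r|P|_{a-2md}$, we get

$$|P|_a^2\le Cm\,d_*^{4r+2}Q_a(P_a).$$

There is no such group with probability at most $Ce^{-cD}$, and then we use $|P|_a^2\le n^{2r}Q_a(P_a)$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 6.** *For a cell $I$, let $O_I$ be the oscillation of $\hat H-HF$ over the nodes within $\ell/2$ of $I$. In the marked model, $\|O_I\|_p\le C\rho$.*

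**Proof.** Let $E_a$ denote expectation given the marked points in $(-\infty,a]$. Under $E_a$, the function $G=F-\hat P_a$ and the number $\tau_a=\tau+m^{-1/2}|\hat P_a-P_a|_a$ are fixed. By Lemma 5, $\|\tau_a\|_p\le C\tau$. Write $Y=Y_a(y-\hat P_a)$ and $V_a=\overline{Z_a}Y/W$.

*The mean.* The noise contributes nothing to $E_aV_a$. Each score $\zeta_{a,j}$ has mean zero given the other design points. So, if incomplete windows are not set to zero, only the diagonal terms survive:

$$E_aV_a=W^{-1}\sum_j|w_j|^2E_a\{\zeta_{a,j}G(s_{a,j})\}.$$

For the Poisson design, the last expectation is

$$E\{(S_j/j-1)G(a+S_j)\}=EG(a+S_{j+1})-EG(a+S_j)=\frac d{du}EG(u+S_{j+1})\Big|_{u=a}.$$

Both equalities follow from the form of the gamma density. Normalizing $G(a)=0$, we have $|G(a+u)|\le C\sqrt m\,\tau_a(1+u)^r$. Hence setting incomplete windows to zero changes the mean by at most $Ce^{-cm}\tau_a$.

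For the jittered design, the expectation is

$$\int_0^1\psi(u)\{G(a+j-\epsilon u)-G(a+j-1+\epsilon u)\}\,du.$$

This equals $G(a+j)-G(a+j-1)$ exactly for the polynomial part of $G$, and up to $CM(\epsilon/n)^\alpha$ for $F$. In both designs, therefore,

$$|E_aT_a-\dot HF(a)|\le C\iota M(\epsilon/n)^\alpha+Ce^{-cm}\tau_a. \tag{6.6}$$

*The moments.* We claim that for $p\ge2$,

$$E_a|V_a|^p\le C\tau_a^p\{(m\epsilon)^{-p/2}+(m\epsilon)^{1-p}\}. \tag{6.7}$$

By (6.2) and (6.5), $E_a|Y|^{2p}\le C\tau_a^{2p}$. The variable $Z_a$ is a sum of independent centered terms; in the Poisson case these are multiples of the centered spacings. If $m\epsilon\ge1$, then (6.1) gives $\|Z_a\|_{2p}\le C\sqrt{m/\epsilon}$, and (6.7) follows by the Cauchy–Schwarz inequality.

If $m\epsilon<1$, the design is jittered. Let $U$ count the indices $j\le m$ for which $s_{a,j}$ is within $\epsilon$ of an integer, so that $|Z_a|\le CU/\epsilon$. Moving one point within its unit interval changes $Y$ by at most $C\tau_a$. So, given any one point, $U$ and $Y/\tau_a$ still have bounded moments. Writing one factor $U$ as a sum of indicators gives $E_a(U^p|Y|^p)\le Cm\epsilon\,\tau_a^p$, which proves (6.7).

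*Summation.* Along each progression $a=u+2mk$, the variables $T_a-E_aT_a=V_a-E_aV_a$ are martingale differences. At most $C\ell/m$ of them are relevant to $I$. Apply (6.1) and (6.7), and integrate over $u\in[0,2m)$ using Minkowski's inequality. The centered part of $O_I$ then has $L_p$ norm at most

$$C\tau\{(\ell/\epsilon)^{p/2}+\ell m^{p/2-1}\epsilon^{-p/2}+\ell\epsilon^{1-p}\}^{1/p}\le C\tau\sqrt{\ell/\epsilon},$$

because $m\le\ell$ and $\ell\epsilon\ge1$. By (6.6), the remaining part has norm at most $C\iota M\ell(\epsilon/n)^\alpha+C\tau$. By Lemma 1(b), both bounds are at most $C\rho$. □

**Lemma 7.** *In model (1.1) under (2.1), every candidate satisfies*

$$E\big(\|\hat f_L-f\|^2-C\rho^2\big)_+\le C\rho^2L^{-\gamma-1}+C(1+M^2)ne^{-c\ell}.$$

**Proof.** The default $\hat f_L\equiv y_1$ is used with probability at most $Cne^{-c\ell}$, and its error is at most $M+|e_1|$. This accounts for the last term. Assume from now on that the default is not used.

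Each weighted average of a real polynomial equals its value at some point of the corresponding kept interval. These intervals are separated by $\ell/(2r+1)$. By Lagrange interpolation, $\mathcal S$ is well defined, and on each cell $|\mathcal Sy|$ is at most $C$ times the largest absolute value of the $r$ averages.

Let $\mathcal N^2$ be $L^{-1}$ times the sum of squares of all $rL$ averages of the noise. For a plain candidate, Taylor's formula gives $\|\hat f_L-f\|^2\le C(\rho^2+\mathcal N^2)$.

Now take a two-step candidate. In the variable $s/m$, the operator $H$ averages translates against a probability measure with bounded moments. On $\mathcal P$ it is therefore triangular with unit diagonal and has a bounded inverse. So $\tilde F(s)$ is a combination of $r$ values of $\hat H$, with coefficients that sum to one and are at most $Ch(s)^r$ in modulus, where $h(s)=1+\operatorname{dist}(s,\text{nodes})/m$. The same combination recovers $P(s)$ from $HP$ for $P\in\mathcal P$. Hence there is a random constant $c_I$ with

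$$|\tilde F(s)-F(s)-c_I|\le Ch(s)^r\{O_I+M(m/n)^\alpha\},\qquad s\in I.$$

The function $h$ is bounded on the kept intervals, and $\int_Ih^{2r}\le C(\ell+mD^{2r+1})\le C\ell$. Also $M(m/n)^\alpha\le\sqrt m\,\tau\le\rho$. The constant $c_I$ cancels in (3.2), so

$$\|\hat f_L-f\|^2\le C\Big(\rho^2+\mathcal N^2+L^{-1}\sum_IO_I^2\Big).$$

*The term $\mathcal N$.* Condition on the design, and use $g(\lambda)\le C|\lambda|^{\gamma-1}$. A single weight vector has $|\hat v(\lambda)|\le C(1+\ell|\lambda|)^{-q}$, so $E\mathcal N^2\le C\ell^{-\gamma}$.

Let $v$ be a combination of the weight vectors with a unit coefficient vector. Their supports are disjoint, so $|\hat v|^2\le CL$ and $|\Delta^kv|^2\le C\ell^{-1-2k}$ for $k\le q$. If $\gamma\ge1$, the inequality $|\lambda|^{\gamma-1}\le\ell^{1-\gamma}(1+|\ell\lambda|^{2q})$ gives $\int|\hat v|^2g\le C\ell^{-\gamma}$. If $\gamma<1$, splitting the integral at $|\lambda|=1/n$ gives $\int|\hat v|^2g\le CL^{1-\gamma}\ell^{-\gamma}$.

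Thus $\mathcal N$ is the norm of a Gaussian vector whose covariance matrix has norm at most $C\ell^{-\gamma}L^{-\min(\gamma,1)}$. Gaussian concentration yields

$$E(\mathcal N^2-C\ell^{-\gamma})_+\le C\ell^{-\gamma}\exp\{-cL^{\min(\gamma,1)}\}.$$

*The terms $O_I$.* Split the cells into four consecutive quarters, and consider $(L^{-1}\sum O_I^2-C\rho^2)_+$ with the sum over one quarter. Given the design, this is a convex function of $\Delta e$. A process with density (6.4) is obtained by adding an independent centered process to $\Delta e$. By Jensen's inequality, this replacement can only increase the mean.

Each $O_I$ involves only data within $\ell$ of $I$, and $n/4+2\ell\le n/2$. By stationarity of the noise and Lemma 2, we may therefore pass to the marked model at the cost of a constant factor. There, the $O_I$ of every third cell are independent. Lemma 6 with $p=4(\gamma+1)$ shows that $X=L^{-1}\sum(O_I^2-EO_I^2)$ satisfies $\|X\|_{p/2}\le C\rho^2L^{-1/2}$. Hence

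$$E(X-\rho^2)_+\le\rho^{2-p}E|X|^{p/2}\le C\rho^2L^{-\gamma-1}.$$

Since $EO_I^2\le C\rho^2$, the lemma follows. □

### 6.1 Proof of Theorem 1(i)

By Lemma 1(c), there is a constant $C_M$ such that $M^2B_L(\alpha)\le\ell^{-\gamma}$ whenever $\alpha_L\le\alpha-C_M/\log n$. Let $L_*$ be the smallest candidate with $\alpha_{L_*}\le\alpha-C_M/\log n$. Since $x$ is Lipschitz, $\varrho_{L_*}^2=O(n^{-\gamma x(\alpha)})$.

For $L\ge L_*$ we have $\rho^2\le2\ell^{-\gamma}$. Take $K^2$ to be twice the constant in Lemma 7, and put

$$\Xi=\max_{L\ge L_*}\big(\|\hat f_L-f\|-\varrho_L\big)_+ .$$

Since $\ell\ge\log^2n$ and $L$ runs over powers of two, Lemma 7 gives

$$E\Xi^2\le Cn^{-\gamma}\sum_LL^{-1}+o(n^{-\gamma})=O(n^{-\gamma}).$$

The criterion (3.4) at $L_*$, and hence at $\hat L$, is at most $2\Xi+2\varrho_{L_*}$. If $\hat L\le L_*$, this gives $\|\hat f-\hat f_{L_*}\|\le2\Xi+4\varrho_{L_*}$. If $\hat L>L_*$, it gives $\varrho_{\hat L}\le\Xi+\varrho_{L_*}$. In both cases

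$$\|\hat f-f\|\le3\Xi+5\varrho_{L_*}.$$

Since $x\le1$, part (i) follows. □

### 6.2 Proof of Theorem 1(ii)

If $b<1+\gamma/2$, raise it to $1+\gamma/2$. This preserves (2.2), with another $A$, and by Lemma 1(a) it does not change $x$. So assume $b\ge1+\gamma/2$.

Let $\Gamma$ be the covariance matrix of $(e_1,\dots,e_n)$. Put $\Pi(z)=\prod_{\nu\in\Omega_\pm}(z-e^{\mathrm i\nu})$, which is a real polynomial. For a large fixed integer $R$, specified below, define

$$\mathcal I_h(v)=\int_{-\pi}^\pi|\widehat{\Delta v}(\lambda)|^2\,|1-z|^{2R}\,|\Pi(z)|^{-2h}\,d\lambda .$$

**Lemma 8.** *Let $v$ be a real sequence supported on at most $C\ell$ consecutive integers, with $\sum_jj^hv_j=0$ for $0\le h<q$. Its restriction to $\{1,\dots,n\}$ satisfies*

$$v^T\Gamma^{-1}v\le C\ell^{\gamma+1}|\Delta v|^2+C\,\mathcal I_b(v).$$

**Proof.** For $u\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality give $(u^Tv)^2\le C(u^T\Gamma u)\int|\hat v|^2/g$. So $v^T\Gamma^{-1}v\le C\int|\hat v|^2/g$.

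The part of this integral where $|\lambda|\ge\frac12\min\Omega$ is at most $C\mathcal I_b(v)$. Elsewhere $1/g\le C|\lambda|^{1-\gamma}$. For $|\lambda|\ge1/\ell$, use $|\hat v|^2|\lambda|^{1-\gamma}\le C\ell^{\gamma+1}|\widehat{\Delta v}|^2$. For $|\lambda|<1/\ell$, the vanishing moments give $|\hat v|\le C|\ell\lambda|^q\ell^{3/2}|\Delta v|$. Integration completes the proof. □

**Reduction.** We take $F=F_\vartheta=\sum_k\vartheta_kG_k$, with finitely many nonrandom real functions $G_k$. The $\vartheta_k$ are independent, with density $c_0^{-1}\cos^2(\pi\vartheta/(2c_0))$ on $[-c_0,c_0]$.

Condition on the design. For a vector $u$, put $v_j=F_u(s_j)$. The van Trees inequality (Gill and Levit, 1995), applied in the direction $u$, says that every estimator $\hat l$ of a linear functional $l$ has Bayes risk

$$E\{\hat l-l(\vartheta)\}^2\ge\frac{l(u)^2}{v^T\Gamma^{-1}v+\pi^2|u|^2/c_0^2}.$$

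Take $l(\vartheta)=\int_JF_\vartheta F_u$ for an interval $J$. The Cauchy–Schwarz inequality then shows that every estimator $\hat F$ has conditional Bayes risk

$$E\int_J(\hat F-F_\vartheta)^2\ge\frac{\int_JF_u^2}{v^T\Gamma^{-1}v+\pi^2|u|^2/c_0^2}. \tag{6.8}$$

The prior does not depend on the design, but $u$ may.

**The case $x=1$.** Use the single constant function $\delta=n^{-\gamma/2}$. The sequence

$$v=\delta\,\Pi(1)^{-q}\Pi(\mathsf B)^q(1-\mathsf B^{5n})^q\,\Big(\phi\big(\tfrac12+\tfrac j{12n}\big)\Big)_j$$

equals $\delta$ on $\{1,\dots,n\}$ and has $q$ vanishing moments. Both $|\Delta v|^2$ and $\mathcal I_b(v)$ are $O(\delta^2/n)$. Lemma 8 with $\ell=n$, and (6.8) with $J=[0,n]$, give the lower bound $cn^{-\gamma}$.

**The prior for $x<1$.** We now redefine

$$\ell=10N\lceil n^x\rceil=o(n),\qquad \delta=\ell^{-\gamma/2}.$$

Since $x\ge x_0$, we have $\delta\le(\ell/n)^\alpha$. For the random designs, also put

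$$m=\big\lceil n^{2\alpha/(2b-1+\beta)}\big\rceil,\qquad \tau=n^{-\alpha}m^{\beta/2},\qquad \epsilon=\begin{cases}\min\{1,n(\delta/\ell)^{1/\alpha}\}&\text{(jittered)},\\ 1&\text{(uniform)}.\end{cases}$$

Then

$$10Nm\le\ell,\qquad \tau^2\asymp m^{1-2b}\asymp n^{-\theta},\qquad \epsilon\delta^2/\ell\le n^{-\theta}. \tag{6.9}$$

The first relation uses $2b-1+\beta\ge2\alpha+\gamma$. The last holds because either $x\ge x_1$ or, for the jittered design, $x\ge x_2$. Both $m$ and $\epsilon$ are of the order of powers of $n$, so we can fix $R\ge\max(2,\alpha)$ with $m^{1-2R}\le\epsilon$. For the regular design take $R=2$.

To each cell $[a,a+\ell]\subset[0,n]$ with $a\in\ell\mathbb Z$ we attach a *bump* $\Phi$. Start from $\Phi^0(s)=\delta\phi((s-a)/\ell)$.

- For the regular design, $\Phi=\Pi(1)^{-q}\Pi(\mathsf B)^q\Phi^0$, where $\mathsf B$ is the unit shift.
- For a random design with $\epsilon=1$, $\Phi=\Phi^0$.
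- If $\epsilon<1$, $\Phi$ is the staircase

$$\Phi(s)=\Phi^0(j)+\{\Phi^0(j+1)-\Phi^0(j)\}\,\Theta\big((s-j)/\epsilon\big),\qquad j\le s\le j+1, \tag{6.10}$$

where $\Theta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For the random designs we also use the *masks* $n^{-\alpha}\mu(\cdot-km)$, with $\mu\in\mathcal M$ and $k\in\mathbb Z$. The functions $G_k$ are the bumps and the real and imaginary parts of the masks supported in $[0,n]$.

For small $c_0$, this prior is supported on $\Lambda^\alpha(M)$. For masks and smooth bumps, this follows from the derivative bounds and the disjoint supports of the translates. For staircases, $\delta/\ell=(\epsilon/n)^\alpha$, so the derivative of order $k\ge1$ is $O(n^{-\alpha}\epsilon^{\alpha-k})$. This settles the case $\alpha>1$. If $\alpha\le1$, the increment over a distance $u$ is at most

$$C\min\{\delta u/(\ell\epsilon),\ \delta(1+u)/\ell,\ \delta\}\le C(u/n)^\alpha .$$

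**Lemma 9.** *Let $\Phi$ be a bump whose cell lies in $[n/3,2n/3]$. With probability at least $1-1/(2q+2)$, there is a real combination $\Psi$ of real and imaginary parts of masks, with coefficient vector of norm at most $C$, such that $v_j=(\Phi-\Psi)(s_j)$ satisfies*

$$|\Delta v|^2\le C\delta^2/\ell,\qquad \mathcal I_b(v)\le C.$$

*Moreover, $v$ is supported on at most $C\ell$ consecutive indices, which include those of the cell.*

**Proof.** For the regular design take $\Psi=0$, since $\hat v$ already contains the factor $\Pi^q$. For the other designs we first work in the line model.

*Pieces and good groups.* Put $\bar m=Nm$, and call $(k\bar m,(k+1)\bar m]$ group $k$. A group is *good* if the translate of the event in Lemma 4(b) occurs there. Groups are good independently, each with probability at least $c$.

Take a smooth partition of unity $\sum_k\varpi(\cdot-k)=1$, with $\varpi$ supported in $(-2,0)$. Put

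$$\Phi_k(s)=\int_{-\infty}^s\varpi(u/\bar m-k)\,d\Phi^0(u),$$

followed by the linear operation (6.10) if $\epsilon<1$. Then $\Phi=\sum_k\Phi_k$, with $O(\ell/m)$ nonzero pieces. The piece $\Phi_k$ varies only on groups $k-2$ and $k-1$.

*One piece.* Translate so that $k=0$, and put $\sigma^2=m\epsilon\delta^2/\ell^2$. We claim that

$$|\lambda|^R\,\big\|\langle((j/m)^hz^j)_j,\Phi_0\rangle\big\|_2\le C\sigma,\qquad 0\le h\le q. \tag{6.11}$$

For the Poisson design this is Lemma 3(a), since $\eta(\Phi_0)\le C\delta/\ell$. For the jittered design,

$$\operatorname{Var}\Phi_0(s_j)\le C\epsilon\delta^2/\ell^2,\qquad |\Delta^{i+1}E\Phi_0(s_j)|\le Cm^{-i}\delta/\ell .$$

In the staircase case, the second bound holds because $E\Phi_0(s_j)$ is a fixed convex combination of the values of the smooth piece at $j-1$ and $j$. Lemma 3(b) and the choice of $R$ now give (6.11).

In particular, the functional $l=\langle\cdot,\Phi_0\rangle$ on $\mathcal X$ has $E|l|^2\le C\sigma^2$. It depends only on the design to the left of $0$.

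Let group $d_0-1$ be the first good group to the right of $0$, and let $o$ be the number of points between $0$ and that group. By Lemma 4(b) and duality, there is a combination $\Psi_0$ of its masks with $\langle\cdot,\Psi_0\rangle=l$ on $\mathcal X$. Allowing for the shift of the index by $o$, its coefficient vector satisfies

$$|u^0|\le C(1+o/m)^q\,|l|/\tau. \tag{6.12}$$

Since $\mathcal X$ is closed under conjugation and $\Phi_0$ is real, we may replace $\Psi_0$ by its real part. Put $v^0_j=(\Phi_0-\Psi_0)(s_j)$. Then $\widehat{\Delta v^0}$ is divisible by $\Pi^q$.

We have $\Pr(d_0=d)\le Ce^{-cd}$, and the number of points in the first $d$ groups has $L_p$ norm at most $Cdm$. These variables, and the sums formed from the masks, depend only on the design to the right of $0$, so they are independent of $l$. By Lemma 3(c), the sums formed from one mask, indexed from the start of its group and multiplied by $|\lambda|^R$, have $L_p$ norm at most $C\tau$. Shifting their index costs another factor $C(1+o/m)^q$. Combining these facts with (6.11), (6.12) and Hölder's inequality gives

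$$|\lambda|^R\,\big\|1\{d_0=d\}\,\partial_\lambda^h\widehat{\Delta v^0}(\lambda)\big\|_2\le C\sigma m^he^{-cd},\qquad 0\le h\le q.$$

Apply Taylor's formula with integral remainder at the zeros of $\Pi$. It shows that for $h=0$ the right side can be multiplied by $\min\{1,(m|\Pi(z)|)^q\}$. Integrating over $\lambda$,

$$E\big[1\{d_0=d\}\,\mathcal I_h(v^0)\big]\le C\sigma^2m^{2h-1}e^{-cd},\qquad h\in\{1,q\}. \tag{6.13}$$

Each mask has $\eta\le C\tau/\sqrt m$. So the Euclidean norm of its sequence of increments along the design has $L_p$ norm at most $C\tau$. The same independence argument gives

$$E\big[1\{d_0=d\}\big(\tau^2|u^0|^2+|(\Delta\Psi_0(s_j))_j|^2\big)\big]\le C\sigma^2e^{-cd}. \tag{6.14}$$

*Summing the pieces.* Define $d_k,\Psi_k,u^k,v^k$ in the same way for every nonzero piece, and put $\Psi=\sum_k\Psi_k$. Let $\mathcal G$ be the event that

- $(a+2\ell,a+C_1\ell]$ contains a good group, and
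- every group meeting $(a-\ell,a+(C_1+1)\ell]$ has between $\bar m/2$ and $2\bar m$ points.

Its probability is as close to one as we wish when $C_1$ and $n$ are large. On $\mathcal G$ the support claim holds.

Fix $d$, and consider the pieces with $d_k=d$. For $h\in\{1,q\}$, the function $(1-z)^R\Pi^{-h}\widehat{\Delta v^k}$ is a trigonometric polynomial. On $\mathcal G$, its frequencies are indices of points in groups $k-2,\dots,k+d$. So each frequency occurs in at most $d+3$ of these polynomials. Use Parseval's identity and (6.13) for fixed $d$, and then Minkowski's inequality over $d$. This gives

$$E\big[1_{\mathcal G}\,\mathcal I_h(v)\big]\le C(\ell/m)\,\sigma^2m^{2h-1},\qquad h\in\{1,q\}.$$

Since $1\le b\le q$, we have $|\Pi|^{-2b}\le m^{2b-2}|\Pi|^{-2}+m^{2b-2q}|\Pi|^{-2q}$. Hence, by (6.9),

$$E\big[1_{\mathcal G}\,\mathcal I_b(v)\big]\le C\epsilon\delta^2\ell^{-1}m^{2b-1}\le C.$$

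For fixed $d$, distinct pieces use masks from distinct groups. So (6.14) and Minkowski's inequality give

$$E\Big|\sum_ku^k\Big|^2\le\frac{C\ell\sigma^2}{m\tau^2}\le C,\qquad E|(\Delta\Psi(s_j))_j|^2\le\frac{C\ell\sigma^2}m\le\frac{C\delta^2}\ell .$$

Also $E|(\Delta\Phi(s_j))_j|^2\le C\delta^2/\ell$, because $\eta(\Phi)\le C\delta/\ell$.

By Markov's inequality, with large constants, $\mathcal G$ and all the required bounds hold outside an event of arbitrarily small probability. That event depends only on the design in $[n/4,3n/4]$, since the bounds are invariant under a shift of the index. Lemma 2 transfers the conclusion from the Poisson process to the uniform design. □

**Conclusion.** Choose at least $cn/\ell$ intervals $J\subset[n/3,2n/3]$ with disjoint interiors, each made of $q+1$ adjacent cells. For each $J$, with probability at least $1/2$, Lemma 9 applies to all its $q+1$ bumps.

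On that event, choose a real unit vector $(c_1,\dots,c_{q+1})$ such that the corresponding combination $v$ of the $q+1$ sequences has $q$ vanishing moments. Let $F_u$ be the same combination of the functions $\Phi-\Psi$. Then $|u|\le C$, and Lemma 8 gives

$$v^T\Gamma^{-1}v\le C(\delta^2\ell^\gamma+1)\le C.$$

All masks vanish on half of each interval $[km,(k+1)m]$. Hence $F_u=c_i\delta$ on a subset of the $i$th cell of measure at least $c\ell$, and $\int_JF_u^2\ge c\delta^2\ell$.

Apply (6.8), average over the design, sum over $J$, and return to the scale of $[0,1]$. The Bayes risk is at least $c\delta^2\ge c'n^{-\gamma x}$, which proves part (ii). □

### 6.3 Proofs of the corollaries

For Corollary 1, summable covariances give a bounded spectral density. So (2.1) holds with $\gamma=1$ and $b=0$, and $x=2\alpha/(2\alpha+1)$.

For Corollary 2, the ordering follows from (3.1), because $\theta$ is nonincreasing in $\beta$. Statements 1 and 2 follow from Lemma 1(a). Under the conditions of statement 3, that lemma gives $\theta>(\gamma+1)x_0$ for both random designs. Since $2\alpha\ge(\gamma+2)x_0$ for $\alpha\ge1$, it follows that $x_2>x_0$ as well.

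For Corollary 3, both designs have $\beta=2\alpha-1$. The equality $x=1$ requires $\theta\ge2$, which is equivalent to $(\alpha-1)(2b-3)\ge1$. Conversely, $\theta\ge2$ gives $x_1\ge1$ and $x_2\ge6\alpha/(4\alpha+3)\ge1$. □
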